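\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\acal}{{\mathcal A}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On superexponential transient growth in a continuous mixed strategies model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the replicator equation for a population spread over the mixed strategies of a game with $N$ pure strategies and an interior evolutionarily stable strategy. For $N=2$ the mean strategy never moves away from equilibrium. For larger $N$ we estimate the greatest factor $\Gamma$, over all initial densities, by which its distance from equilibrium can grow, in the norm defined by the payoffs. Among games whose antisymmetric part is at most $\kappa$ times the symmetric part, the worst case satisfies $\exp(N^{\kappa/25})\le\Gamma\le\exp(N^{5\kappa})$ for large $N$ and $1\le\kappa\le N^{1/4}$. It is superexponential in $N$ for every fixed $\kappa>1$. For an explicit sequence of games with payoffs $\pm1$, some smooth positive densities start within $\exp(-\exp(cN^{1/3}))$ of the equilibrium strategy, and their mean later reaches an $\ell^1$ distance of order one. For three strategies we find the exact exponential rate in $\kappa$.
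\end{abstract}

\section{Introduction}

Evolutionary game theory describes populations in which a strategy spreads when it earns more than the average. Its central static notion is the \textit{evolutionarily stable strategy} (ESS), which resists invasion by any sufficiently rare alternative. When individuals use only pure strategies, an ESS is asymptotically stable for the replicator equation, and the relative entropy controls how far a perturbed population can move \cite{HS}. When individuals inherit \textit{mixed strategies}, the state of the population is a probability distribution on a simplex. Payoffs depend only on its \textit{mean strategy}, but the future of the mean depends on the whole distribution, including its rarest types.

Boccabella, Natalini and Pareschi \cite{BNP} studied an integro-differential model of this kind through its first moments. For two strategies and an interior ESS, as in the Hawk or Dove game, they found that the mean moves monotonically toward equilibrium for every initial density. Convergence of the mean to an ESS in populations of mixed strategists goes back to \cite{Akin,Hines,Zeeman}, and the representation of solutions by exponential families is used in \cite{Akin,Karev,Lechon,RR}. Stable sets of populations are considered in \cite{Norman,Thomas}, and stability on general strategy spaces in \cite{Bomze,OR}. Unless the payoff matrix is essentially symmetric, the usual Lyapunov function depends on the strategies present or on the initial distribution. It does not directly measure the excursions of the mean when the datum is arbitrary.

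Here we ask how much of the two strategies result survives with $N$ strategies. For a game with an interior ESS, let $\Gamma$ be the best constant in
\[
|m(t)|\le\Gamma\,|m(0)|,\qquad t\ge0,
\]
over all initial densities. The vector $m$ is the deviation of the mean from the ESS, and the norm is given by the symmetric part of the payoffs. Let $\Gamma_N(\kappa)$ be the supremum of $\Gamma$ over games whose antisymmetric part has size at most $\kappa$ in this norm. For every fixed $\kappa\ge1$ we prove that, as $N\to\infty$,
\[
\exp\big(N^{\gamma-o(1)}\big)\le\Gamma_N(\kappa)\le\exp\big(N^{2\gamma+o(1)}\big),
\qquad \gamma=\frac{\pi}{4\arctan(1/\kappa)}.
\]
In particular, no bound of the form $e^{CN}$ holds when $\kappa>1$. We also show that $\log\log\Gamma_N(\kappa)$ has exact order $\kappa\log N$ for large $N$ and $1\le\kappa\le N^{1/4}$. For the Paley versions of the Rock-Scissors-Paper game, with draws counted as losses, $\Gamma$ is doubly exponential in a power of $N$.

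The lower bounds come from long chains of invasions. The idea that suitably chosen mutants can lead a population away from an equilibrium is known in adaptive dynamics \cite{Leimar}, where mutants are supplied one at a time. In our model all types are present from the start and are selected together, which limits the growth. We obtain long chains by representing a linear order through a Fourier kernel and then reducing the dimension with the Johnson--Lindenstrauss lemma. This combination is familiar from the study of margins and approximate rank \cite{ALSV,FSSS}. The upper bounds use the frequency domain method for positive kernels \cite{NS}, together with a geometric estimate in the spirit of the work on steepest descent curves \cite{MP}.

We proceed as follows. Section 2 introduces the model, the a priori estimates and the chains of invasions. Section 3 treats two and three strategies. In Section 4 we prove the lower bounds for many strategies and apply them to the Paley games. Section 5 contains the upper bounds, and the last section lists what remains open.

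\section{The model and its first moments}

\subsection{Setting of the model}

Let $\acal=(a_{ij})$ be an $N\times N$ payoff matrix and put $d=N-1$. A mixed strategy $q\in\R^N$ is identified with the vector $p$ of its first $d$ components, which ranges over
\[
\mathcal T_d=\Big\{p\in\R^d:\ p_i\ge0,\ \sum_i p_i\le1\Big\}.
\]
The model of \cite{BNP} for the probability density $f(t,p)$ is
\begin{equation}\label{model}
\partial_tf=f\,(p-M)\cdot(\upsilon+\Theta M),\qquad M(t)=\int_{\mathcal T_d}p\,f(t,p)\,dp,
\end{equation}
where $\upsilon_i=a_{iN}-a_{NN}$ and $\Theta_{ij}=a_{ij}-a_{iN}-a_{Nj}+a_{NN}$. Each continuous initial density gives a unique global continuous solution \cite[Section 2.2]{BNP}. Throughout the paper we make the following assumption, which says that the game has an interior ESS \cite{HS}.

\medskip
\noindent\textbf{(H)} \textit{There is $\bar p$ in the interior of $\mathcal T_d$ with $\upsilon+\Theta\bar p=0$, and $S=-\frac12(\Theta+\Theta^T)$ is positive definite.}
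\medskip

Set
\[
x=S^{1/2}(p-\bar p),\qquad B=-S^{-1/2}\Theta S^{-1/2}=I+K,\qquad K^T=-K.
\]
The variable $x$ ranges over a simplex $X$ with $0$ in its interior. Its length is intrinsic to the game, since $|x|^2=\bar q\cdot\acal q-q\cdot\acal q$ is the advantage of the ESS $\bar q$ in a population playing $q$. Keeping the letter $f$ for the density of $x$, equation (\ref{model}) becomes
\begin{equation}\label{eq}
\partial_tf=-f\,(x-m)\cdot Bm,\qquad m(t)=\int_Xx\,f(t,x)\,dx.
\end{equation}
Densities with $m=0$ are stationary; they are the Type I solutions of \cite{BNP}. The \textit{amplification} of the game is
\[
\Gamma=\sup\frac{|m(t)|}{|m(0)|},
\]
where the supremum runs over $t\ge0$ and over continuous initial densities with $m(0)\ne0$.

Write the eigenvalues of $K$ as $\pm i\kappa_1,\dots,\pm i\kappa_{\lfloor d/2\rfloor}$, with an extra zero if $d$ is odd, and order them so that $\kappa_1\ge\kappa_2\ge\dots\ge0$. Put $\kappa_r=0$ for $r>d/2$, and
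\[
\beta=\|B\|=\sqrt{1+\kappa_1^2}.
\]
We denote by $\Gamma_N(\kappa)$ the supremum of $\Gamma$ over games with $N$ strategies that satisfy (H) and $\kappa_1\le\kappa$. Every antisymmetric $K$ comes from a game, because $\Theta$ and $\upsilon$ can be prescribed freely.

\subsection{Representation of the solutions and a priori estimates}

The next proposition is essentially known \cite{Akin,Karev}. It also defines the solution when the datum is a measure.

\begin{proposition}[Exponential representation]\label{rep}
Let $\mu_0$ be a probability measure on $X$, and let $H(\theta)=\log\int e^{\theta\cdot x}d\mu_0$. The problem
\[
\theta'=-B\nabla H(\theta),\qquad\theta(0)=0,
\]
has a unique global solution, and $\mu_t=e^{\theta(t)\cdot x-H(\theta(t))}\mu_0$ solves (\ref{eq}) with $m(t)=\nabla H(\theta(t))$. For each $t$, the map $\mu_0\mapsto\mu_t$ is weakly continuous. If $\mu_0$ has a continuous, strictly positive density, then $f(t)$ converges uniformly to a stationary density with mean zero.
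\end{proposition}

\begin{proof}
The gradient and the Hessian of $H$ are the mean and the covariance of $e^{\theta\cdot x-H(\theta)}\mu_0$. So $H$ is convex, and $\nabla H$ is bounded and Lipschitz with constants depending only on $X$. This gives existence and uniqueness of $\theta$, and differentiation gives (\ref{eq}).

If the data converge weakly, the maps $H$ and $\nabla H$ converge pointwise, hence locally uniformly. By the Gronwall inequality the vectors $\theta(t)$ converge, and so do the measures $\mu_t$.

Finally, we have
\begin{equation}\label{diss}
\frac d{dt}H(\theta(t))=-m\cdot Bm=-|m|^2.
\end{equation}
For a strictly positive density, $H$ is strictly convex and tends to $+\infty$ at infinity, since $0$ is interior to $X$. By (\ref{diss}), $\theta(t)$ tends to the unique minimum point of $H$.
\end{proof}

Smooth, strictly positive densities are weakly dense among probability measures. Hence $\Gamma$ does not change if we allow only these densities, or if we allow all probability measures.

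\begin{lemma}\label{convex}
Every solution satisfies $m'\cdot Bm\le0$ and, for $s\le t$,
\begin{equation}\label{two}
m(t)\cdot B\int_s^tm\ \le\ \int_s^t|m|^2\ \le\ m(s)\cdot B\int_s^tm.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $m'=-\nabla^2H(\theta)Bm$. For the second, note that $\theta(s)-\theta(t)=B\int_s^tm$ and $H(\theta(s))-H(\theta(t))=\int_s^t|m|^2$. Then (\ref{two}) states that $H$ lies above its tangent planes at $\theta(t)$ and at $\theta(s)$.
\end{proof}

The next lemma shows that, once the mean has grown by a large factor, it is almost confined to a half-space.

\begin{lemma}\label{tail}
Let $s<T$, and assume $|m|\ge|m(s)|>0$ on $[s,T]$. Define
\[
v=\frac1\ell\int_s^Tm,\qquad\ell=\int_s^T|m|.
\]
Then $|v|\le1$ and $|Bv|\ge1$. If also $|m|\ge R\,|m(s)|$ on $[t_*,T]\subset[s,T]$, with $R\ge1$, then
\[
m(t)\cdot Bv\le\frac{2\beta^2}{R}\,|m(t)|\qquad\text{for }t\in[t_*,T].
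\]
\end{lemma}

\begin{proof}
Clearly $|v|\le1$. By the right inequality in (\ref{two}),
\[
|m(s)|\,\ell\le\int_s^T|m|^2\le|m(s)|\,\ell\,|Bv|\le\beta\,|m(s)|\,\ell,
\]
so $|Bv|\ge1$. For $t\ge t_*$, the same estimate gives
\[
\int_t^T|m|\le\frac{\beta\ell}R,\qquad \int_s^T|m|^2\le\frac{\beta\ell}R\,|m(t)|.
\]
The left inequality in (\ref{two}) now yields
\[
\ell\,m(t)\cdot Bv=m(t)\cdot B\int_s^tm+m(t)\cdot B\int_t^Tm\le\frac{(\beta+\beta^2)\ell}{R}\,|m(t)|.\qedhere
\]
\end{proof}

\subsection{Chains of invasions}

We call a sequence $x_0,\dots,x_n$ of nonzero vectors in $\R^d$ a \textit{chain} if
\begin{align}
x_k\cdot Bx_j&<|x_j|^2&&\text{for }0\le j<k\le n,\label{c1}\\
x_j\cdot Bx_{j+1}&>|x_{j+1}|^2&&\text{for }0\le j<n.\label{c2}
\end{align}
The first condition says that each strategy can invade all the earlier ones. The second says that a strategy cannot invade its successor. The points of a chain are distinct, and a positive multiple of a chain is again a chain.

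\begin{proposition}\label{chain}
Let $x_0,\dots,x_n$ be a chain contained in $X$, and let $\varepsilon>0$. There are a smooth, strictly positive density $f_0$ and a time $T$ such that
\[
\int_X|x-x_0|\,f_0(x)\,dx<\varepsilon,\qquad\int_X|x-x_n|\,f(T,x)\,dx<\varepsilon.
\]
Consequently, $\Gamma\ge|x_n|/|x_0|$ for every chain in $\R^d$.
\end{proposition}

\begin{proof}
Consider the measures $\sum_k\xi_k\delta_{x_k}$, and reverse the direction of time. The weights then satisfy
\begin{equation}\label{back}
\xi_k'=\xi_k\,G_k(\xi),\qquad G_k(\xi)=(x_k-m)\cdot Bm,\qquad m=\sum_j\xi_jx_j.
\end{equation}
This is a complete flow on a simplex with vertices ${\bf e}_0,\dots,{\bf e}_n$. Let $F_j$ be the invariant face spanned by ${\bf e}_j,\dots,{\bf e}_n$. By (\ref{c1}), $G_k({\bf e}_j)<0$ for $k>j$, so ${\bf e}_j$ is asymptotically stable within $F_j$. Its basin $U_j$ in $F_j$ is invariant and relatively open. We claim that
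\begin{equation}\label{basin}
U_{j+1}\subset\overline{U_j}\qquad\text{for }j<n.
\end{equation}

On the edge joining ${\bf e}_j$ and ${\bf e}_{j+1}$, the function $G_j-G_{j+1}=(x_j-x_{j+1})\cdot Bm$ is affine. It is positive at both ends by (\ref{c1}) and (\ref{c2}). Hence the open edge lies in $U_j$.

Put $\sigma=\sum_{k>j+1}\xi_k$. Choose $\delta\in(0,\frac12)$ so small that $G_j>0$, and $G_k<0$ for all $k>j+1$, on the compact set $\{\xi\in F_j:\xi_j\le\delta,\ \sigma\le\delta\}$. Since $U_j$ is open in $F_j$ and contains the open edge, there is $\eta\in(0,\delta)$ such that
\[
\{\xi\in F_j:\ \xi_j=\delta,\ \sigma\le\eta\}\subset U_j.
\]
Take an orbit in $F_j$ that starts with $0<\xi_j<\delta$ and $\sigma\le\eta$. As long as $\xi_j\le\delta$, the sum $\sigma$ does not increase and $\xi_j$ grows exponentially. The orbit therefore reaches the last set, and lies in $U_j$. It follows that $\overline{U_j}$ contains $\{\xi\in F_{j+1}:\sigma\le\eta\}$. Every orbit in $U_{j+1}$ enters this set, and $\overline{U_j}$ is invariant. This proves (\ref{basin}).

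By induction, ${\bf e}_n\in\overline{U_0}$. So some orbit of (\ref{back}) starts as close as we like to ${\bf e}_n$ and converges to ${\bf e}_0$. In the original direction of time, this gives the two required inequalities for an atomic datum. They persist for a smooth, strictly positive datum by Proposition \ref{rep}. For the last statement, scale the chain into $X$ and let $\varepsilon\to0$.
\end{proof}

It will be convenient to describe chains in complex notation. On a complex Hilbert space, with scalar product antilinear in the first variable, we write
\[
[u,w]_\kappa=\re\langle u,w\rangle+\kappa\im\langle u,w\rangle.
\]

\section{Two and three strategies games}

If $K=0$, Lemma \ref{convex} shows that $|m|$ is nonincreasing, so $\Gamma=1$. This is always the case for $N=2$, and we recover the monotonicity found in \cite[Section 3.1]{BNP}.

\begin{remark}
In \cite[Section 3.2.1]{BNP} the Type I solutions are described as linearly unstable. The linearization there omits the factor $\Theta_{11}$, called $\alpha$ in that paper, which is negative under {\rm(H)}. With this factor the first moment of a perturbation decays, in agreement with Proposition \ref{rep} and with \cite{Karev,RR}. The growth studied here is a transient effect that needs $N\ge3$.
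\end{remark}

For $N=3$ there is a single coefficient $\kappa=\kappa_1$. We can identify $\R^2$ isometrically with $\C$ so that $u\cdot Bw=[u,w]_\kappa$.

\begin{theorem}[Three strategies]\label{three}
If $N=3$ and {\rm(H)} holds, then
\[
e^{\pi\kappa}\le\Gamma\le12\,(1+\kappa^2)^{3/2}\,e^{\pi\kappa}.
\]
\end{theorem}

\begin{proof}
We may assume $\kappa>0$. Take $0<\eta<\kappa$, $\tau=\pi/n$ and $x_j=e^{(\eta+i)j\tau}$ for $0\le j\le n$. Condition (\ref{c1}) follows from
\[
e^{\eta\phi}(\cos\phi-\kappa\sin\phi)<1,\qquad0<\phi\le\pi.
\]
This inequality holds because the left side equals $1$ at $\phi=0$, decreases strictly on $[0,\pi/2]$, and is negative on $[\pi/2,\pi]$. Condition (\ref{c2}) reads $\cos\tau+\kappa\sin\tau>e^{\eta\tau}$, which is true for large $n$. Proposition \ref{chain} gives $\Gamma\ge e^{\pi\eta}$, and we let $\eta\to\kappa$.

For the upper bound put $R=4\beta^3$, and suppose $|m(T)|>R|m(0)|>0$. Let $s$ and $t_*$ be the last times in $[0,T]$ at which $|m|$ equals $|m(0)|$ and $R|m(0)|$, respectively. By Lemma \ref{tail}, on $[t_*,T]$ the cosine of the angle between $m$ and the fixed vector $Bv$ is at most $1/(2\beta)$. So a continuous argument $\phi$ of $m$ stays in an interval of length
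\[
\pi+2\arcsin\frac1{2\beta}\le\pi+\frac{\pi}{3\beta}.
\]
The inequality $m'\cdot Bm\le0$ means that $(\log|m|)'\le\kappa\phi'$. Therefore
\[
|m(T)|\le4\beta^3e^{\pi\kappa+\pi/3}|m(0)|,
\]
and $4e^{\pi/3}<12$.
\end{proof}

For example, charge a cost $\varepsilon>0$ for a draw in the Rock-Scissors-Paper game:
\[
\acal=\begin{pmatrix}-\varepsilon&1&-1\\-1&-\varepsilon&1\\1&-1&-\varepsilon\end{pmatrix}.
\]
Then $\kappa=\sqrt3/\varepsilon$, so $\log\Gamma=\sqrt3\,\pi/\varepsilon+O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

\section{Games with many strategies}

In the plane, growth stops after about half a turn. In higher dimension the mean can keep turning into new directions. For $\kappa\ge1$ we set
\begin{equation}\label{gamma}
\omega=\arctan\frac1\kappa,\qquad\gamma=\gamma(\kappa)=\frac{\pi}{4\omega},
\qquad\text{so that}\quad\max\Big(1,\frac{\pi\kappa}4\Big)\le\gamma\le\kappa.
\end{equation}
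From now on $c,C,C_0,C_1,\dots$ denote positive absolute constants.

\subsection{Construction of long chains}

\begin{lemma}\label{embed}
Assume $\kappa_r\ge\kappa>0$, and let $s=\lfloor r/2\rfloor$. There is a real linear isometry $E:\C^s\to\R^d$ such that $Eu\cdot BEw=[u,w]_\kappa$ for all $u,w\in\C^s$.
\end{lemma}

\begin{proof}
Choose orthonormal vectors $y_l,y_l'$, $1\le l\le r$, with $Ky_l'=\kappa_ly_l$ and $Ky_l=-\kappa_ly_l'$. Let $e_l$ be the standard basis of $\C^s$, put $c_l=\kappa/\kappa_l$, and define
\[
Ee_l=y_l,\qquad E(ie_l)=c_l\,y_l'+\sqrt{1-c_l^2}\;y_{s+l}.
\]
These vectors are orthonormal, and $Ee_l\cdot KE(ie_l)=\kappa$. Different values of $l$ use mutually orthogonal invariant subspaces of $K$, so there are no cross terms.
\end{proof}

We use the Johnson--Lindenstrauss lemma \cite{JL} in its form for scalar products. Given $k\ge2$ vectors in the unit ball of a real Euclidean space, $0<\varepsilon<1$, and an integer $s\ge C\varepsilon^{-2}\log k$, there is a linear map into $\R^s$ that changes each scalar product of these vectors, including their squared norms, by at most $\varepsilon$.

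\begin{proposition}[Long chains]\label{long}
Let $\kappa\ge1$, $0<\delta\le1$, $b=(1+\delta)/(2\gamma)$ and $n\ge2$. Assume that
\begin{equation}\label{dim}
\kappa_r\ge\kappa,\qquad r\ge C_0\,\kappa^2\delta^{-2}n^{2b}\log n,
\end{equation}
with $C_0$ large enough. Then there is a chain $x_j=e^{\delta j/2400}Ev_j$, $0\le j\le n$, where $E$ is the map of Lemma \ref{embed} and $\big||v_j|^2-1\big|\le\frac1{128}$.
\end{proposition}

\begin{proof}
\textit{Step 1: a curve in Hilbert space.} Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $\xi^{b-1}e^{-\xi}$. Its characteristic function is $(1-it)^{-b}$. The functions $u_j(\xi)=e^{ij\xi/8}$ are unit vectors in $L^2(\nu)$, and $[u_j,u_k]_\kappa=g((k-j)/8)$, where
\[
g(t)=\re\big\{(1-i\kappa)(1-it)^{-b}\big\}=(1+t^2)^{-b/2}\,\frac{\sin(\omega+b\arctan t)}{\sin\omega}.
\]
By (\ref{gamma}), $b\le1$ and $\frac12\le b\kappa\le\frac4\pi$. Thus
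\[
g(0)=1,\qquad g'(0)=b\kappa\ge\tfrac12,\qquad|g''|\le\sqrt2\,\kappa\,b(b+1)<4.
\]
The Taylor formula gives $g(\frac18)\ge\frac{33}{32}$ and $g(-\frac18)\le\frac{31}{32}$. Since $b\pi/2=(1+\delta)\omega\le2\omega$, the function $t\mapsto g(-t)$, $t\ge0$, decreases until it vanishes and is negative afterwards. Hence
\begin{equation}\label{near}
g(\tfrac18)\ge\tfrac{33}{32},\qquad g(-t)\le\tfrac{31}{32}\quad\text{for }t\ge\tfrac18.
\end{equation}
Now let $t\ge3/\delta$. From $\arctan t\ge\frac\pi2-\frac1t$ and $b\le4\omega/\pi$ we obtain
\[
\frac{\delta\omega}2\le b\arctan t-\omega\le\omega.
\]
By concavity, $\sin(\delta\omega/2)\ge\frac\delta2\sin\omega$. Also $1+t^2\le n^2$ when $t\le n/8$. Therefore
\begin{equation}\label{far}
g(-t)\le-\frac\delta2\,n^{-b}\qquad\text{for }\frac3\delta\le t\le\frac n8.
\end{equation}

\textit{Step 2: reduction of the dimension.} Put $\varepsilon=\delta n^{-b}/128$, and regard $u_0,\dots,u_n$ as vectors of $\C^{n+1}$. Apply the Johnson--Lindenstrauss lemma to their real and imaginary parts, with error $\varepsilon/(4\kappa)$. By (\ref{dim}), the resulting map $P$ can be taken with values in $\R^s$, $s=\lfloor r/2\rfloor$. Set
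\[
v_j=P\re u_j+iP\im u_j\in\C^s.
\]
The real and the imaginary part of each Hermitian product change by at most $\varepsilon/(2\kappa)$. So
\[
\big|[v_j,v_k]_\kappa-g((k-j)/8)\big|\le\varepsilon\le\tfrac1{128}\qquad\text{for all }j,k.
\]
Together with (\ref{near}) and (\ref{far}), this gives
\[
\tfrac{127}{128}\le|v_j|^2\le\tfrac{129}{128},\qquad
[v_j,v_{j+1}]_\kappa\ge\tfrac{131}{128},\qquad
[v_k,v_j]_\kappa\le\tfrac{125}{128}\quad\text{for }k>j,
\]
and $[v_k,v_j]_\kappa<0$ whenever $k-j\ge24/\delta$.

\textit{Step 3: growth.} Let $\lambda=e^{\delta/2400}$. For $x_j=\lambda^jEv_j$, conditions (\ref{c1}) and (\ref{c2}) become
\[
\lambda^{k-j}[v_k,v_j]_\kappa<|v_j|^2,\qquad[v_j,v_{j+1}]_\kappa>\lambda|v_{j+1}|^2.
\]
The first holds for $k-j\ge24/\delta$ because its left side is negative. It holds for smaller $k-j$ because then $\lambda^{k-j}\le e^{1/100}<\frac{127}{125}$. The second holds because $\lambda<\frac{131}{129}$.
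\end{proof}

Combining Propositions \ref{chain} and \ref{long}, we reach the main lower bound.

\begin{theorem}[Lower bound]\label{lower}
Assume {\rm(H)} and $\kappa_r\ge\kappa\ge1$. Define $L$ in either of the following ways:
\begin{enumerate}
\item[(i)] $L=r^{\gamma'}$, where $0<\gamma'<\gamma(\kappa)$ and $r$ is large enough in terms of $\kappa$ and $\gamma'$;
\item[(ii)] $L=(r/\kappa^3)^{\kappa/5}$, where $r\ge C_1\kappa^3$ and $C_1\ge e$ is a suitable absolute constant.
\end{enumerate}
Then $\Gamma\ge e^L$. More precisely, if $X$ contains the ball $|x|\le\varrho$, there are a smooth, strictly positive density $f_0$ and a time $T$ with
\[
\int_X|x|\,f_0(x)\,dx\le\frac\varrho2\,e^{-L},\qquad|m(T)|\ge\frac\varrho2.
\]
\end{theorem}

\begin{proof}
We first choose $\delta$ and $n$ that satisfy (\ref{dim}) and $\delta n/2400\ge L+1$.

In case (i), fix $\gamma''\in(\gamma',\gamma)$, and then $\delta$ so small that $2b\gamma''<1$. The choice $n=\lfloor r^{\gamma''}\rfloor$ works for large $r$.

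In case (ii), take $\delta=1$, so that $2b=2/\gamma<3/\kappa$. Put $\rho=r/\kappa^3\ge C_1$ and $n=\lfloor\rho^{\kappa/4}\rfloor$. If $C_1$ is large, then
\[
C_0\kappa^2n^{2b}\log n\le C_0\kappa^3\rho^{3/4}\log\rho\le r,\qquad\frac n{2400}\ge\rho^{\kappa/5}+1.
\]

Now multiply the chain of Proposition \ref{long} by $\frac9{10}\varrho\,e^{-\delta n/2400}$. The new chain lies in $X$, and it has $|x_0|<\frac\varrho2e^{-L}$ and $|x_n|>\frac\varrho2$. Proposition \ref{chain} completes the proof.
\end{proof}

These data are close to the Dirac mass at the ESS in the Wasserstein distance, which is stronger than having a small mean. After the excursion, their mean returns to the ESS by Proposition \ref{rep}.

\subsection{A special case: the Paley games}

Let $N$ be a prime with $N\equiv3\pmod4$. Define
\[
a_{ij}=\begin{cases}\phantom{-}1&\text{if $j-i$ is a nonzero square modulo $N$,}\\-1&\text{otherwise.}\end{cases}
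\]
For $N=3$ this is the game of Section 3 with $\varepsilon=1$. In general $\acal=W-I$, where $W$ is the matrix of Legendre symbols of $j-i$. The matrix $W$ is circulant and antisymmetric, and it satisfies the classical identities $W\mathbf1=0$ and $W^TW=NI-\mathbf1\mathbf1^T$. Hence (H) holds, with the ESS at the barycenter $\bar q$.

We can identify $x$ isometrically with $q-\bar q\in\mathbf1^\perp$, and $K$ with the restriction of $-W$ to $\mathbf 1^\perp$. In particular, $\kappa_r=\sqrt N$ for all $r\le(N-1)/2$.

\begin{theorem}[Doubly exponential growth]\label{paley}
For every sufficiently large prime $N\equiv3\pmod4$, the Paley game admits a smooth, strictly positive density $f_0$ and a time $T$ such that
\[
\int\|q-\bar q\|_1\,f_0\le\exp\big(-\exp(cN^{1/3})\big),\qquad\Big\|\int q\,f(T)-\bar q\Big\|_1\ge c.
\]
Moreover, $\Gamma\ge\exp\exp(cN^{1/3})$.
\end{theorem}

\begin{proof}
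Take $r=(N-1)/2$ and $\kappa=(r/C_1)^{1/3}\in[1,\sqrt N]$ in Theorem \ref{lower}(ii). This gives the bound on $\Gamma$. The proof of that theorem provides a chain $x_j=e^{j/2400}Ev_j$, $0\le j\le n$, with $\log n\ge cN^{1/3}$. It remains to place the chain well inside the simplex.

Unitary maps preserve $[\cdot,\cdot]_\kappa$. By the Gram--Schmidt process, we may therefore assume that $v_{n-l}$ is supported on the first $\min(l+1,s)$ coordinates of $\C^s$. Since $W$ is circulant, the vectors $y_l,y_l'$ in Lemma \ref{embed} can be taken to be real Fourier modes, whose entries are at most $\sqrt{2/N}$ in modulus. Then $x_{n-l}$ is a combination of at most $3(l+1)$ such modes, and
\[
\|x_{n-l}\|_\infty\le\sqrt{\frac{6(l+1)}N}\,|x_{n-l}|
\le2\sqrt{\frac{6(l+1)}N}\,e^{-l/2400}|x_n|\le\frac{C_2|x_n|}{\sqrt N},
\]
for some $C_2>2$. Scale the chain so that $|x_n|=1/(C_2\sqrt N)$. Then $\|x_j\|_\infty\le1/N$, so every $\bar q+x_j$ is a mixed strategy. Furthermore,
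\[
\|x_n\|_1\ge\frac{|x_n|^2}{\|x_n\|_\infty}\ge C_2^{-2},\qquad\|x_0\|_1\le\sqrt N\,|x_0|<e^{-n/2400}.
\]
We conclude by Proposition \ref{chain}, after decreasing $c$.
\end{proof}

\begin{remark}
Pure strategists behave very differently in the same game. For the ordinary replicator equation, $\sum_i\bar q_i\log(\bar q_i/q_i)$ is nonincreasing \cite{HS}. This quantity lies between $\frac12\|q-\bar q\|_1^2$ and $\sum_i(q_i-\bar q_i)^2/q_i$. Thus
\[
\|q(t)-\bar q\|_1\le2\sqrt N\,\|q(0)-\bar q\|_1
\]
whenever $\|q(0)-\bar q\|_1\le1/(2N)$.
\end{remark}

\section{Upper bounds and the order of growth}

We now show that the lower bound has the right order on the scale of $\log\log\Gamma$. First we extract from any large excursion a long sequence with a property similar to (\ref{c1}). Then we bound the length of such a sequence.

\subsection{Global estimates for the mean}

\begin{lemma}\label{extract}
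If $\Gamma>(4\beta^4)^n$, there are unit vectors $w_1,\dots,w_n\in\R^d$ such that
\[
w_k\cdot Bw_j\le2^{j-k}\qquad\text{for }j<k.
\]
\end{lemma}

\begin{proof}
Put $R=4\beta^4$, and take a solution with $|m(T)|>R^n|m(0)|>0$. Let $t_j$ be the last time in $[0,T]$ at which $|m|=R^j|m(0)|$. Then $t_1<\dots<t_n<T$. Let $v_j$ be the vector of Lemma \ref{tail} for $s=t_j$, so that $|v_j|\ge1/\beta$. For $k>j$ and $t\in[t_k,T]$, that lemma gives
\[
m(t)\cdot Bv_j\le2\beta^2R^{j-k}|m(t)|.
\]
Integrating over $[t_k,T]$, we get $v_k\cdot Bv_j\le2\beta^2R^{j-k}$. The vectors $w_j=v_j/|v_j|$ then satisfy $w_k\cdot Bw_j\le2\beta^4R^{j-k}\le2^{j-k}$.
\end{proof}

\begin{lemma}\label{length}
Let $\kappa\ge1$, $0<\delta\le\frac12$ and $b=(1-\delta)/(2\gamma)$. Let $B'=I+K'$, where $K'$ is real antisymmetric and $\|K'\|\le\kappa$. If unit vectors $w_1,\dots,w_n\in\R^d$ satisfy
\[
w_k\cdot B'w_j\le2^{j-k}+n^{-b}\qquad\text{for }j<k,
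\]
then $n^b\le C_3\,d/\delta$, with $C_3\ge1$ an absolute constant.
\end{lemma}

\begin{proof}
Consider the function
\[
h(z)=\Big(1-\big(1-\tfrac1n\big)z\Big)^{-b}=\sum_{l\ge0}h_lz^l.
\]
Since $0<b\le\frac12$, we have $h_0=1$, $0\le h_l\le1$ and $\sum_l h_l=n^b$. On the unit circle $|\arg h|\le b\pi/2=(1-\delta)\omega$. Therefore
\begin{equation}\label{sector}
\re h-\kappa|\im h|=|h|\,\frac{\sin(\omega-|\arg h|)}{\sin\omega}\ge|h|\,\frac{\sin\delta\omega}{\sin\omega}\ge\delta|h|.
\end{equation}

Let $J\subset\{1,\dots,n\}$ and $V(z)=\sum_{j\in J}w_jz^j$. We write $\oint$ for the average over the unit circle. By the assumption on the $w_j$,
\[
\oint h\,\langle V,B'V\rangle=\sum_{\substack{j,k\in J\\ j\le k}}h_{k-j}\,w_k\cdot B'w_j
\le n\Big(1+\sum_{l\ge1}h_l(2^{-l}+n^{-b})\Big)\le3n.
\]
The number $\langle V,K'V\rangle$ is purely imaginary, of modulus at most $\kappa|V|^2$. Taking real parts and using (\ref{sector}), we find
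\[
\oint|h|\,|V|^2\le\frac{3n}\delta.
\]

Next, let $D(z)=\sum_{j=1}^nz^j$. For $z=e^{i\phi}$ with $|\phi|\le\pi$, we have $|D|\le\min(n,\pi/|\phi|)$ and $|h|^{-1}\le(\frac1n+|\phi|)^b$. The substitution $u=n\phi$ gives
\[
\oint\frac{|D|^2}{|h|}\le\frac{n^{1-b}}{2\pi}\int_\R(1+|u|)^{1/2}\min\Big(1,\frac{\pi^2}{u^2}\Big)du\le Cn^{1-b}.
\]
Since $\sum_{j\in J}w_j=\oint V\overline D$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{cancel}
\Big|\sum_{j\in J}w_j\Big|^2\le\frac{3C}\delta\,n^{2-b}\qquad\text{for every }J.
\end{equation}

On the other hand, the average of $(e\cdot w_j)_+$ over unit vectors $e\in\R^d$ is at least $c/\sqrt d$. So for some $e$ the set $J=\{j:e\cdot w_j>0\}$ satisfies $|\sum_{j\in J}w_j|\ge cn/\sqrt d$. Comparison with (\ref{cancel}) proves the lemma.
\end{proof}

These two lemmas give an estimate that also allows some of the coefficients $\kappa_l$ to be large.

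\begin{theorem}[Upper bound]\label{upper}
Assume {\rm(H)}. Let $r\ge0$ be an integer, $\kappa\ge\max(1,\kappa_{r+1})$ and $0<\delta\le\frac12$. Then
\[
\log\Gamma\le\Big(\frac{C_4\beta d}\delta\Big)^{2r}\Big(\frac{C_4d}\delta\Big)^{2\gamma(\kappa)/(1-\delta)}\log(4\beta^4).
\]
\end{theorem}

\begin{proof}
Let $b=(1-\delta)/(2\gamma)$, and let $n$ be the least integer with $n^b>C_3d/\delta$. Then $n^b\le2C_3d/\delta$. Let $\Pi$ be the orthogonal projection onto the sum of the invariant planes of $K$ associated with $\kappa_1,\dots,\kappa_r$. Its rank is at most $2r$, and $K'=K(I-\Pi)$ is antisymmetric with norm at most $\kappa$. Put $\eta=n^{-b}/\beta$. By the usual volume estimate, the unit ball of the range of $\Pi$ can be divided into $Q\le(5/\eta)^{2r}$ sets of diameter at most $\eta$.

Suppose that $\Gamma>(4\beta^4)^{Qn}$. Among the $Qn$ vectors given by Lemma \ref{extract}, there are $n$ whose projections lie in the same set. Renumber them in their original order; the inequalities of that lemma remain true. For these vectors,
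\[
|w_k\cdot K\Pi w_j|=|\Pi(w_k-w_j)\cdot K\Pi w_j|\le\beta\eta=n^{-b}.
\]
So Lemma \ref{length} applies to $I+K'$, and it contradicts the choice of $n$. Hence $\log\Gamma\le Qn\log(4\beta^4)$, which gives the claim with $C_4=10C_3$.
\end{proof}

\subsection{Asymptotic behavior for a large number of strategies}

\begin{theorem}[Order of the amplification]\label{main}
For every fixed $\kappa\ge1$,
\[
\gamma(\kappa)\le\liminf_{N\to\infty}\frac{\log\log\Gamma_N(\kappa)}{\log N}
\le\limsup_{N\to\infty}\frac{\log\log\Gamma_N(\kappa)}{\log N}\le2\gamma(\kappa).
\]
Moreover, there is an absolute constant $N_0$ such that, for $N\ge N_0$ and $1\le\kappa\le N^{1/4}$,
\[
\exp\big(N^{\kappa/25}\big)\le\Gamma_N(\kappa)\le\exp\big(N^{5\kappa}\big).
\]
\end{theorem}

\begin{proof}
For the lower bounds, take a game with $\kappa_1=\dots=\kappa_r=\kappa$ and $r=\lfloor d/2\rfloor$. The first one follows from Theorem \ref{lower}(i). The second follows from Theorem \ref{lower}(ii), since $r/\kappa^3\ge N^{1/5}\ge C_1$ for large $N$.

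For the upper bounds, apply Theorem \ref{upper} with $r=0$. The first one follows by letting $N\to\infty$ and then $\delta\to0$. For the second, take $\delta=\frac12$. Since $\gamma\le\kappa$ and $4\beta^4\le16N$, we obtain
\[
\log\Gamma\le(2C_4N)^{4\kappa}\log(16N)\le N^{5\kappa}
\]
for large $N$.
\end{proof}

The same estimates tell us which individual games have a doubly exponential amplification. Let $\chi$ be the number of indices $r\ge1$ such that $\kappa_r\ge r$.

\begin{theorem}\label{each}
Every game that satisfies {\rm(H)} and $\chi\ge C_1$ has
\[
c\,\chi^{1/3}\le\log\log\Gamma\le C\,\chi\log(N\kappa_1).
\]
\end{theorem}

\begin{proof}
We have $\kappa_\chi\ge\chi$ and $\kappa_{\chi+1}<\chi+1$. For the left inequality, use Theorem \ref{lower}(ii) with $r=\chi$ and $\kappa=(\chi/C_1)^{1/3}$. For the right one, use Theorem \ref{upper} with $r=\chi$, $\kappa=\chi+1$ and $\delta=\frac12$, and recall that $\gamma(\kappa)\le\kappa$.
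\end{proof}

Consider a sequence of games satisfying (H), with $N\to\infty$ and $\kappa_1$ bounded by a power of $N$. By Theorem \ref{each}, $\log\log\Gamma$ grows at least like a positive power of $N$ if and only if $\chi$ does. For the Paley games $\chi=\lfloor\sqrt N\rfloor$ when $N$ is large, and together with Theorem \ref{paley} we obtain
\begin{equation}\label{paleyboth}
\exp\exp\big(cN^{1/3}\big)\le\Gamma\le\exp\exp\big(CN^{1/2}\log N\big).
\end{equation}

\section{Conclusions}

The monotone approach of the mean to an interior ESS, which holds for two strategies, extends to $N$ strategies only up to the factor $\Gamma$. For three strategies this factor is $e^{\pi\kappa}$, up to a polynomial in $\kappa$. For large $N$ and $1\le\kappa\le N^{1/4}$, its worst value has the form $\exp(N^{c\kappa})$ with $c$ between two absolute constants. For the Paley games it is doubly exponential in a power of $N$. The upper bounds hold for all probability measures. They therefore apply, uniformly in the mesh, to every continuous time discretization of the model based on a quadrature with positive weights.

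Two gaps remain. The exponents in the first part of Theorem \ref{main} differ by a factor of two, and the power of $N$ in (\ref{paleyboth}) is only located between $1/3$ and $1/2$. Our examples also rely on types that are extremely rare at the initial time, and we have not estimated the ratio $\max f_0/\min f_0$ or the time of the excursion. The mutation term proposed at the end of \cite{BNP} would replenish these rare types, and our proofs do not cover it.

\end{document}
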